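# Sharp Oracle Complexity of Near-Stationarity for Lipschitz Convex Functions and Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subgradient evaluations are needed to come within distance $\delta$ of a point that solves a monotone equilibrium problem up to slope $\varepsilon$. Suppose that the diagonal subgradients are bounded by $G$, that a solution lies within distance $R$ of the starting point, and that $\varepsilon/G$ and $\delta/R$ are below a constant. In an infinite-dimensional Hilbert space the answer has the order $(G/\varepsilon)^2\log^2(R/\delta)$. In $L_p[0,1]$, $1<p<\infty$, both exponents become $\max\{p,2\}$. The upper bound is attained by a deterministic projection-type method. The lower bound holds for randomized methods, and already for minimizing a Lipschitz convex function. In infinite-dimensional Hilbert spaces we also find the optimal order of the gradient norm for convex functions that are both Lipschitz and smooth, and the optimal order of the residual after $n\ge2$ evaluations for $L$-Lipschitz pseudocontractive self-maps of bounded convex sets with $L\ge n^2$.

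2020 *Mathematics Subject Classification.* 47J25; 65K10; 90C25; 90C60.

*Keywords.* Equilibrium problem, Pseudocontractive operator, Subgradient method, Oracle complexity.

## 1. Introduction

Throughout, $X$ is a real Hilbert space or the space $L_p[0,1]$ with $1<p<\infty$. We put $r=2$ in the first case and $r=\max\{p,2\}$ in the second. Given a nonempty closed convex set $C\subset X$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem [2] asks for $x^*\in C$ with

$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1}$$

The choice $f(x,y)=\varphi(y)-\varphi(x)$ gives the minimization of $\varphi$. In a Hilbert space, the choice $f(x,y)=\langle x-Tx,y-x\rangle$ gives the fixed point problem for $T:C\to C$.

Yao, Liou and Zhu [17] proved strong convergence of a CQ method in Hilbert spaces for a pseudomonotone problem (1) together with a Lipschitz pseudocontraction. Each of their iterations solves the two programs

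$$\begin{cases}y_n=\arg\min_{y\in C}\{f(z_n,y)+\frac1{2\tau_n}\|y-z_n\|^2\},\\ u_n=\arg\min_{y\in C}\{f(y_n,y)+\frac1{2\tau_n}\|y-z_n\|^2\}.\end{cases}\tag{2}$$

The functions $f(x,\cdot)$ need not be smooth. In general the programs (2) must therefore be solved from values and subgradients of $f$, and a convergence theorem does not measure this work. We ask how many such evaluations an approximate solution requires, whatever method is used.

Call $x\in C$ a **$(\delta,\varepsilon)$-solution** of (1) if there is $z\in C$ such that

$$\|z-x\|\le\delta\quad\text{and}\quad f(z,y)\ge-\varepsilon\|y-z\|,\ \ \forall y\in C.\tag{3}$$

For a continuous convex function on $X$ this is *near-stationarity*: some point within distance $\delta$ of $x$ has a subgradient of norm at most $\varepsilon$. The tolerance $\delta$ is necessary, since no finite number of evaluations suffices for $\delta=0$ [12].

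The bounds in the literature are far apart even for $1$-Lipschitz convex functions on Euclidean spaces. Davis and Drusvyatskiy [6] gave a method whose complexity, as recorded in [12], is $\widetilde O(R^2\delta^{-2}\varepsilon^{-2})$. Kornowski and Shamir [12] obtained $\widetilde O(R^{2/3}\delta^{-2/3}\varepsilon^{-2})$ for the weaker notion of Goldstein stationarity. They also proved the separate lower bounds $\Omega(\varepsilon^{-2})$ and $\Omega(\sqrt{\log(1/\delta)})$.

For smooth problems with noisy evaluations, recursive regularization [1, 5, 7, 10] and dual anchoring [19] give bounds of the form $\varepsilon^{-2}$ times logarithmic factors. This suggests a polylogarithmic dependence on $\delta$ in (3). It does not tell us whether logarithms must multiply $\varepsilon^{-2}$ when the evaluations are exact, or how many.

We prove that, for infinite-dimensional $X$ and small $\varepsilon/G$ and $\delta/R$, the complexity has the order

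$$\Big(\frac G\varepsilon\log\frac R\delta\Big)^{r}.\tag{4}$$

This holds for monotone equilibrium problems with diagonal subgradients bounded by $G$, and equally for $G$-Lipschitz convex functions (Theorem 3.6). In an infinite-dimensional Hilbert space, if the convex function also has an $L$-Lipschitz gradient, the best gradient norm after $n$ evaluations has the order

$$\mathcal E_n=G\min\Big\{1,\ \frac1{\sqrt n}\log\Big(1+\frac{LR}{Gn^{3/2}}\Big)\Big\}\tag{5}$$

for all values of the parameters (Theorem 3.7). The classical order $LR/n^2$ is the case $LR\le Gn^{3/2}$. We then draw consequences for Goldstein stationarity and for pseudocontractions.

The algorithm is a relative of the dual-anchor methods of Yoon, Kim, Suh and Ryu [18], with geometrically decreasing steps. The main contribution is the lower bound. Its framework is known: a maximum of affine functions reveals one coordinate per query [3, 13], even when a whole ball is inspected [4], and it can be smoothed locally [8]. The classical function $\max_k(\eta_k-\xi_k)$ has a small subgradient as soon as many of its pieces tie. We construct a function that has a further piece above every such tie, while all slopes stay bounded. This rests on the concave function of Lemma 3.3.

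## 2. Preliminaries

We use the following notation.

- $s=r/(r-1)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $X^*$ and $X$.
- $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$, and $P_C$ is the metric projection.
- For $\xi\in\mathbb R^N$, the vectors $\xi_{\le k}$, $\xi_{\ge k}$ and $\xi_{>k}$ consist of the indicated coordinates.

An operator $T$ in a Hilbert space is pseudocontractive if $I-T$ is monotone.

A *method with $n$ queries* knows $C$, the starting point $x_0$ and the parameters of the problem class. It chooses $n$ query points and then an output point. Each choice may depend in any way on the earlier answers and on a random seed. We require only that, for each fixed problem, these points are random variables. For a convex function $\varphi$, a *query of radius $\rho>0$* at $x$ returns the restriction of $\varphi$ to $B(x,\rho)$. In particular, it determines $\varphi(x)$ and $\partial\varphi(x)$.

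If $X$ is infinite-dimensional, there is a sequence $\{e_i^*\}\subset X^*$ with

$$\Big\|\sum_it_ie_i^*\Big\|=\|t\|_s\quad\text{for all finitely supported }t.\tag{6}$$

In a Hilbert space, take an orthonormal sequence. For $L_p$ with $p\ge2$, take disjointly supported unit vectors of $X^*$. For $p<2$, take independent centered Gaussian variables normalized in $X^*$. By (6) and duality, $\sum_i|\langle e_i^*,x\rangle|^r\le\|x\|^r$. Hence $\langle e_i^*,x\rangle\to0$ for each $x$.

**Lemma 2.1 ([16]).** *The function $\chi=\frac1r\|\cdot\|^r$ is differentiable, and there is $\kappa>0$, depending only on $p$, such that*

$$\chi(v')\ge\chi(v)+\langle\nabla\chi(v),v'-v\rangle+\frac\kappa r\|v'-v\|^r,\quad\forall v,v'\in X.$$

*In a Hilbert space, $\kappa=1$.*

**Lemma 2.2 ([2]).** *If $f$ satisfies (B1)–(B3) of Section 3 and $C$ is bounded, then (1) has a solution.*

The next lemma is a form of Ekeland's principle.

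**Lemma 2.3.** *Let $f$ satisfy (B1)–(B3), let $x\in C$, and let $\delta,\varepsilon>0$. If $f(u,x)<\varepsilon\delta$ for all $u\in C\cap B(x,\delta)$, then $x$ is a $(\delta,\varepsilon)$-solution.*

*Proof.* Apply Lemma 2.2 on $C\cap B(x,\delta)$ to the bifunction $f(z,y)+\varepsilon\|y-x\|-\varepsilon\|z-x\|$, and let $z$ be a solution. The choice $y=x$ gives $\varepsilon\|z-x\|\le f(z,x)<\varepsilon\delta$, so $z$ is interior to the ball. Thus $f(z,y)+\varepsilon\|y-z\|\ge0$ for all $y\in C$ near $z$. The left side is convex in $y$ and vanishes at $z$, so it is nonnegative on $C$. □

**Lemma 2.4.** *Let $\varphi$ be a convex function on a Hilbert space. From a starting point $x$, deterministic methods with $n$ (sub)gradient evaluations find points $x'$ with the following properties.*

(i) ([15]) *If $\varphi$ is $G$-Lipschitz and has a minimizer in $B(x,R)$, then $\varphi(x')-\min\varphi\le GR/\sqrt n$.*

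(ii) ([15]) *If $\nabla\varphi$ is $L$-Lipschitz and $\varphi$ has a minimizer in $B(x,R)$, then $\varphi(x')-\min\varphi\le4LR^2/n^2$.*

(iii) ([11]) *If $\nabla\varphi$ is $L$-Lipschitz and $\varphi$ is bounded below, then $\|\nabla\varphi(x')\|^2\le8L(\varphi(x)-\inf\varphi)/n^2$.*

**Lemma 2.5 ([14]).** *Let $\phi$ be a $G$-Lipschitz convex function on a Hilbert space, and let $\varphi(x)=\min_z\{\phi(z)+\frac L2\|z-x\|^2\}$. Then $\varphi$ is convex and $G$-Lipschitz, $\nabla\varphi$ is $L$-Lipschitz, and $\varphi$ has the same minimizers as $\phi$. The minimizing point $z$ satisfies $\nabla\varphi(x)=L(x-z)\in\partial\phi(z)$, and hence $\|x-z\|\le G/L$.*

## 3. Main results

We first give the algorithm and its analysis, and then the matching lower bound. The bifunction is subject to the following assumptions.

(B1): $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(B2): $f(\cdot,y)$ is upper semicontinuous on line segments for each $y\in C$;

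(B3): $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;

(B4): a query at $x\in C$ returns $g(x)\in X^*$ such that $\|g(x)\|\le G$ and $f(x,y)\ge\langle g(x),y-x\rangle$ for all $y\in C$;

(B5): problem (1) has a solution $x^*$ with $\|x^*-x_0\|\le R$.

**Algorithm 3.1.** *Step 0. (Initialization) Take $x_0\in C$, $w\in(0,1)$ and $\lambda_0>0$. Put $a_0=0\in X^*$ and $k=0$.*

*Step 1. (Projection step) Compute*

$$y_k=\arg\min_{u\in C}\Big\{\langle a_k,u\rangle+\frac1{r\lambda_k^{r-1}}\|u-x_k\|^r\Big\}$$

*and query $g_k=g(y_k)$. In a Hilbert space, $y_k=P_C[x_k-\lambda_ka_k]$.*

*Step 2. (Averaging step) Put*

$$x_{k+1}=(1-w)x_k+wy_k,\qquad a_{k+1}=(1-w)a_k+wg_k,\qquad\lambda_{k+1}=(1-w)\lambda_k.$$

*Step 3. Increase $k$ by one and go to Step 1.*

**Theorem 3.2.** *Assume (B1)–(B5). Let $\varepsilon>0$, $0<\delta\le R$, $M=\log(2R/\delta)$ and*

$$n>\kappa^{-1}(4GM/\varepsilon)^r.\tag{7}$$

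*Run Algorithm 3.1 with $w=1-e^{-M/n}$ and $\lambda_0=2R(2/\varepsilon)^{s-1}$. Then $x_n$ is a $(\delta,\varepsilon)$-solution.*

*Proof.* Define affine functions on $X$ by $\ell_0=0$ and

$$\ell_{k+1}(u)=(1-w)\ell_k(u)+w\langle g_k,y_k-u\rangle.$$

The slope of $\ell_k$ is $-a_k$, and $\|a_k\|\le G$. Put

$$\Phi_k(u)=\frac{\ell_k(u)}{\lambda_k}-\chi\Big(\frac{u-x_k}{\lambda_k}\Big),\qquad V_k=\max_{C}\Phi_k=\Phi_k(y_k).$$

Then $V_0=0$. Given $u\in C$, define $v\in X$ by $u=(1-w)v+wy_k$. We have

$$u-x_{k+1}=(1-w)(v-x_k),\qquad\ell_{k+1}(u)=(1-w)\big[\ell_k(v)+w\langle g_k-a_k,y_k-v\rangle\big].$$

With $t=\|v-y_k\|/\lambda_k$, it follows that $\Phi_{k+1}(u)\le\Phi_k(v)+2Gwt$.

The vector $v-y_k$ is a positive multiple of $u-y_k$. The optimality of $y_k$ therefore gives $\langle\nabla\Phi_k(y_k),v-y_k\rangle\le0$, and Lemma 2.1 gives $\Phi_k(v)\le V_k-\frac\kappa rt^r$. By Young's inequality, $V_{k+1}\le V_k+\frac1s\kappa^{1-s}(2Gw)^s$. Hence, for every choice of $w$ and $\lambda_0$,

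$$V_n\le\frac ns\,\kappa^{1-s}(2Gw)^s.\tag{8}$$

For the stated parameters, $w\le M/n$, so (7) and (8) give $V_n<\frac1s(\varepsilon/2)^s$. Also $\lambda_n=\delta(2/\varepsilon)^{s-1}$.

Now put $\tilde x_k=x_k+(1-w)^k(x^*-x_0)$. Then $\tilde x_0=x^*$ and $\tilde x_{k+1}=(1-w)\tilde x_k+wy_k\in C$, and $\|\tilde x_n-x_n\|\le\delta/2$. For $u\in C$, monotonicity and (B4) give

$$f(u,x^*)\le0,\qquad f(u,y_k)\le\langle g_k,y_k-u\rangle.$$

By convexity and induction, $f(u,\tilde x_n)\le\ell_n(u)$. If $u\in C\cap B(\tilde x_n,\delta/2)$, then $\|u-x_n\|\le\delta$, and so

$$f(u,\tilde x_n)\le\lambda_nV_n+\frac{\delta^r}{r\lambda_n^{r-1}}<\frac{\varepsilon\delta}{2s}+\frac{\varepsilon\delta}{2r}=\frac{\varepsilon\delta}2.$$

By Lemma 2.3, $\tilde x_n$ is a $(\delta/2,\varepsilon)$-solution. Therefore $x_n$ is a $(\delta,\varepsilon)$-solution. □

We turn to the lower bound. Fix integers $m\ge1$ and $n\ge(4m)^r$, and put

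$$N=3n,\qquad\theta=mN^{-1/r}\le\frac14,\qquad\gamma=\frac m{2N}e^{-4rm}.\tag{9}$$

For $g\in\mathbb R_+^N$ and $1\le k\le N$, write

$$g^{[k]}=(g_1,\dots,g_{k-1},5,0,\dots,0).$$

The next lemma assigns a value to each vector $g$. If the beginning of $g$ has small norm, then replacing all the remaining entries by one entry of fixed size increases the value.

**Lemma 3.3.** *There is a continuous concave function $U:\mathbb R_+^N\to\mathbb R$ such that $0\le U(g)\le2\|g\|_1$ and*

$$U(g^{[k]})\ge U(g)+\gamma\quad\text{whenever }1\le k<N\text{ and }\|g_{\le k}\|_s\le\theta.\tag{10}$$

*Proof.* **Construction.** For $\alpha\ge\beta\ge0$ and $v\ge0$, let

$$\Lambda(\alpha,\beta,v)=\alpha+\beta+\frac13\cdot\frac{(\alpha-\beta)v}{\alpha-\beta+v},$$

where $0/0=0$. The harmonic mean is concave, so $\Lambda$ is continuous and concave. Moreover,

$$0\le\Lambda(\alpha,\beta,v)\le2\alpha,\qquad\Lambda(\alpha,\alpha,v)=2\alpha,\tag{11}$$

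and wherever $\alpha-\beta+v>0$,

$$1\le\partial_\alpha\Lambda\le\frac43,\qquad\frac23\le\partial_\beta\Lambda\le1,\qquad\partial_v\Lambda=\frac13\Big(\frac{\alpha-\beta}{\alpha-\beta+v}\Big)^2.\tag{12}$$

Let $b=(b_0,b_1,\dots)$ be a nonincreasing sequence that is eventually zero. Put $W_\nu(b)=0$ for large $\nu$, and define backwards

$$W_\nu(b)=\Lambda\big(b_{2\nu},b_{2\nu+1},W_{\nu+1}(b)\big).$$

Let $\eta_j=e^{-jm/N}$ for $1\le j\le N$, and let $\eta_{N+1}=0$. Given $g\in\mathbb R^N_+$, put $S_j=g_1+\dots+g_j$ and $S_0=0$. Let $h_g$ be the nonincreasing function that equals $\eta_j$ on $[S_{j-1},S_j)$ and vanishes on $[S_N,\infty)$. Define

$$b_i(g)=\int_i^{i+1}h_g(t)\,dt,\qquad U(g)=W_0(b(g)).$$

This function is continuous, and (11) gives $0\le U(g)\le2b_0(g)\le2\|g\|_1$.

**Concavity.** It suffices to consider sequences $b$ of a fixed even length. Since $\Lambda$ is concave and nondecreasing in $v$, backward induction shows that $W_0$ is concave in $b$.

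Suppose that $b$ is positive and strictly decreasing. Let $\Pi_\nu$ be the product of the derivatives $\partial_v\Lambda$ at the levels $0,\dots,\nu-1$, with $\Pi_0=1$. By (12),

$$\frac{\partial W_0}{\partial b_{2\nu}}\ge\Pi_\nu\ge\frac{\partial W_0}{\partial b_{2\nu+1}}\ge\frac23\Pi_\nu\ge\frac49\Pi_\nu\ge\frac{\partial W_0}{\partial b_{2\nu+2}}.$$

So the partial derivatives are nonnegative and nonincreasing in the index. Summation by parts along the segment from $b$ to $b'$ now shows that $W_0(b)\le W_0(b')$ whenever every initial partial sum of $b$ is at most the corresponding sum of $b'$. This extends to all nonnegative nonincreasing $b,b'$: add the same small positive strictly decreasing sequence to both and pass to the limit.

The partial sums

$$b_0(g)+\dots+b_{i-1}(g)=\sum_{j=1}^N(\eta_j-\eta_{j+1})\min\{S_j,i\}$$

are concave in $g$. Consequently, for $0\le t\le1$,

$$U(tg+(1-t)\tilde g)\ge W_0\big(tb(g)+(1-t)b(\tilde g)\big)\ge tU(g)+(1-t)U(\tilde g).$$

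**The gain at one level.** Let $k$ and $g$ be as in (10). Unprimed quantities will refer to $g$ and primed ones to $g^{[k]}$. Put $S=S_{k-1}$. Hölder's inequality gives $S\le N^{1/r}\theta=m$, and $g_j\le\frac14$ for $j\le k$.

Let $\nu\ge0$ be the least integer with $2\nu+1\ge S$. Then $2\nu-1<S$, so $\nu\le m/2$ and $2\nu+4<S+5$. We have $h'=h$ on $[0,S)$ and $h'=\eta_k\ge h$ on $[S,S+5)$. Hence

$$b_i'\ge b_i\quad(i\le2\nu+3),\qquad b'_{2\nu+1}=b'_{2\nu+2}=b'_{2\nu+3}=\eta_k.$$

By (11),

$$W'_{\nu+1}=2\eta_k\ge2b_{2\nu+2}\ge W_{\nu+1}.$$

Since $h\le\eta_{k+1}$ on $[S+\frac14,\infty)$, we also have $b'_{2\nu+1}-b_{2\nu+1}\ge\frac34(\eta_k-\eta_{k+1})$. Thus (12) gives

$$W'_\nu-W_\nu\ge\frac12(\eta_k-\eta_{k+1})\ge\frac m{2N}e^{-m}.\tag{13}$$

**Passing the gain to level zero.** Let $0\le\mu<\nu$, so that $2\mu+1<S$. Define $i\le j<k$ by $h(2\mu+\frac12)=\eta_i$ and $h(2\mu+1)=\eta_j$. Then $S_j>2\mu+1$ and $S_i\le2\mu+\frac34$, so

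$$g_{i+1}+\dots+g_j>\frac14.$$

Put $t_\mu=m\theta^{-s}(g_{i+1}^s+\dots+g_j^s)$. The index ranges for different $\mu$ are disjoint, so $\sum_{\mu<\nu}t_\mu\le m$. Hölder's inequality and (9) give

$$4^{-r}\le(j-i)\,\theta^r(t_\mu/m)^{r-1}=\frac{(j-i)m}N\,t_\mu^{r-1}.\tag{14}$$

Let $d=b_{2\mu}-b_{2\mu+1}$. Since $b_{2\mu}\ge\frac12(\eta_i+\eta_j)$ and $b_{2\mu+1}\le\eta_j$,

$$d\ge\frac{\eta_i-\eta_j}2\ge\frac{(j-i)m}{2N}\,\eta_j.$$

Also $W'_{\mu+1}\le2b'_{2\mu+2}\le2\eta_j$. Together with (14) and $r\ge2$, this yields

$$1+\frac{W'_{\mu+1}}d\le1+4^{r+1}t_\mu^{r-1}\le4^{r+1}e^{(r-1)t_\mu}.$$

We have $W'_\mu\ge\Lambda(b_{2\mu},b_{2\mu+1},W'_{\mu+1})$. By backward induction from (13), the formula for $\partial_v\Lambda$ gives

$$W'_\mu-W_\mu\ge\frac13\,4^{-2(r+1)}e^{-2(r-1)t_\mu}\,\big(W'_{\mu+1}-W_{\mu+1}\big)>0.$$

Combine these inequalities with (13), using $\nu\le m/2$ and $\sum t_\mu\le m$. We obtain

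$$W_0'-W_0\ge\frac m{2N}\exp\Big(-m\Big[1+\tfrac12\log3+(r+1)\log4+2(r-1)\Big]\Big).$$

The bracket is less than $1+3.4r$, which is at most $4r$. This proves (10). □

Let $\mathcal P_0=\{0\}$ and $\mathcal P_k=\{g^{[k]}:g\in\mathbb R^N_+,\ \|g\|_s\le\theta\}$ for $1\le k\le N$. Define

$$\psi_k(\xi)=\max\{U(g)-\langle g,\xi\rangle:\ g\in\mathcal P_0\cup\dots\cup\mathcal P_k\},\qquad\xi\in\mathbb R^N.$$

The function $\psi_k$ is convex, nonnegative and $6$-Lipschitz for $\|\cdot\|_r$. It depends only on $\xi_1,\dots,\xi_k$, and it vanishes at $(2,\dots,2)$.

**Lemma 3.4.** (i) *If $1\le k\le l\le N$ and $\|\xi_{\ge k}\|_r\le\gamma/12$, then $\psi_l(\xi)=\psi_k(\xi)$.*

(ii) *If $\partial\psi_N(\xi)$ contains a vector of $\ell_s$-norm at most $\theta$, then $\|\xi_{>n}\|_r\ge\frac1{36}n^{1/r}e^{-4rm}$.*

*Proof.* (i) Let $g\in\mathcal P_j$ with $j>k$. Then $\|g_{\le k}\|_s\le\theta$ and $g^{[k]}\in\mathcal P_k$. The vector $g^{[k]}-g$ vanishes before the index $k$ and has $\ell_s$-norm at most $11$. Hence $\langle g^{[k]}-g,\xi\rangle\le\gamma$. By (10), the piece with index $g^{[k]}$ is at least as large at $\xi$ as the piece with index $g$.

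(ii) Let $-g\in\partial\psi_N(\xi)$ and $\|g\|_s\le\theta$. By the subdifferential formula for a maximum over a compact set [9], $g$ is a convex combination of vectors at which the maximum is attained. Thus $g\ge0$, and the concavity of $U$ gives

$$\psi_N(\xi)\le U(g)-\langle g,\xi\rangle.\tag{15}$$

Choose $k\in\{n+1,\dots,2n\}$ with $|\xi_k|\le n^{-1/r}\|\xi_{>n}\|_r$. By (10), $U(g^{[j]})\ge U(g^{[j+1]})+\gamma$ for $k\le j\le N-2$, and $U(g^{[N-1]})\ge U(g)+\gamma$. So $U(g^{[k]})\ge U(g)+n\gamma$. Since $g^{[k]}\in\mathcal P_k$, inequality (15) implies

$$n\gamma\le\langle g^{[k]}-g,\xi\rangle\le5\xi_k+\theta\|\xi_{>n}\|_r\le6m\,n^{-1/r}\|\xi_{>n}\|_r.$$

Finally, $n\gamma=\frac m6e^{-4rm}$. □

**Theorem 3.5.** *Let $X$ be infinite-dimensional, let $G,R>0$, and let $m\ge1$ and $n\ge(4m)^r$ be integers. Put*

$$\varepsilon=\frac{Gm}{11\,n^{1/r}},\qquad\delta=\frac{Re^{-4rm}}{200},\qquad\rho=\frac{Re^{-4rm}}{500\,n^{1+1/r}}.$$

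*For every method with $n$ queries of radius $\rho$, there is a $G$-Lipschitz convex function $\varphi:X\to\mathbb R$ with a minimizer in $B(x_0,R)$ such that, with probability at least $9/10$, the output is not a $(\delta,\varepsilon)$-solution. The function $\varphi$ depends on only $3n$ continuous linear functionals.*

*Proof.* By translating and by scaling arguments and values, we may assume $x_0=0$, $G=6$ and $R=2N^{1/r}$. Since $3^{1/r}\le\sqrt3$ and $1\le m\le n$, we then have

$$\varepsilon\le\theta,\qquad\rho\le\frac\gamma{24},\qquad\delta+\frac\gamma{24}<\frac1{36}n^{1/r}e^{-4rm}.\tag{16}$$

We shall choose indices $i_1<\dots<i_N$ and put

$$Ex=\big(\langle e^*_{i_1},x\rangle,\dots,\langle e^*_{i_N},x\rangle\big),\qquad\varphi_k=\psi_k\circ E.$$

The function $\varphi_k$ is determined by $i_1,\dots,i_k$, and $\varphi_0=0$. By (6), the adjoint $E^*$ embeds $\ell_s^N$ isometrically in $X^*$. Hence $\|Ex\|_r\le\|x\|$. By the Hahn–Banach theorem and reflexivity, $(2,\dots,2)$ has a preimage under $E$ of norm $R$. So each $\varphi_k$ is convex and $6$-Lipschitz and has a minimizer in $B(0,R)$.

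Regard the output as the $(n+1)$-st point of the method. Suppose that $i_1,\dots,i_{k-1}$ have been chosen. If $k\le n+1$, let $\hat x_k$ be the $k$-th point that the method produces on $\varphi_{k-1}$. All runs use the same seed. Since $\langle e_i^*,x\rangle\to0$ for every $x$, we can choose $i_k$ so large that

$$\Pr\Big(|\langle e^*_{i_k},\hat x_j\rangle|>\frac\gamma{24N}\ \text{ for some }j\le\min\{k,n+1\}\Big)\le\frac1{10N}.$$

The indices are deterministic, and so is $\varphi:=\varphi_N$. With probability at least $9/10$,

$$\|(E\hat x_j)_{\ge j}\|_r\le\frac\gamma{24},\qquad j=1,\dots,n+1.\tag{17}$$

Fix a seed for which (17) holds. By (16) and Lemma 3.4(i), the functions $\varphi_j,\dots,\varphi_N$ coincide on $B(\hat x_j,\rho)$.

We claim that, for $j\le n+1$, the runs on $\varphi_{j-1},\dots,\varphi_N$ all begin with $\hat x_1,\dots,\hat x_j$. This is clear for $j=1$. If it holds for some $j\le n$, then the runs on $\varphi_j,\dots,\varphi_N$ receive the same first $j$ answers. They therefore have the same next point, which is $\hat x_{j+1}$ by definition. This proves the claim, and so the output on $\varphi$ is $\hat x_{n+1}$.

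Let $\|z-\hat x_{n+1}\|\le\delta$. By (16) and (17), $\|(Ez)_{>n}\|_r<\frac1{36}n^{1/r}e^{-4rm}$. Since $\partial\varphi(z)=E^*\partial\psi_N(Ez)$, Lemma 3.4(ii) shows that every subgradient of $\varphi$ at $z$ has norm greater than $\theta\ge\varepsilon$. □

Theorems 3.2 and 3.5 together give the main result.

**Theorem 3.6.** *Let $X$ be an infinite-dimensional Hilbert space or $L_p[0,1]$, $1<p<\infty$. Let $0<\varepsilon\le G/88$ and $0<\delta\le Re^{-4r}/200$. Consider either of the following classes:*

(a) *the equilibrium problems satisfying (B1)–(B5);*

(b) *the $G$-Lipschitz convex functions on $X$ with a minimizer in $B(x_0,R)$, where a query returns the value and the subdifferential.*

*Let $\mathcal N$ be the least number of queries with which some method finds a $(\delta,\varepsilon)$-solution of every problem in the class with probability at least $1/2$. Then*

$$c_1\Big(\frac G\varepsilon\log\frac R\delta\Big)^r\le\mathcal N\le c_2\Big(\frac G\varepsilon\log\frac R\delta\Big)^r,$$

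*where $c_1,c_2>0$ depend only on $p$ and are absolute in the Hilbert case.*

*Proof.* A function in (b) gives a problem in (a), with $C=X$, $f(x,y)=\varphi(y)-\varphi(x)$, and $g(x)$ the subgradient of least norm. So Theorem 3.2 gives both upper bounds, and it suffices to prove the lower bound for (b). Take

$$m=\Big\lfloor\frac1{4r}\log\frac R{200\delta}\Big\rfloor\ge1,\qquad n=\Big\lfloor\Big(\frac{Gm}{11\varepsilon}\Big)^r\Big\rfloor\ge\lfloor(8m)^r\rfloor\ge(4m)^r.$$

The tolerances in Theorem 3.5 are then at least the given $\delta$ and $\varepsilon$. Hence $\mathcal N\ge n+1>(Gm/(11\varepsilon))^r$. Finally, $\log(R/\delta)\le(8r+\log200)\,m$. □

Because the queries in Theorem 3.5 have positive radius, the same construction also settles the smooth case.

**Theorem 3.7.** *Let $X$ be an infinite-dimensional Hilbert space, let $G,L,R>0$ and $n\ge1$, and let $\mathcal E_n$ be given by (5). Consider the $G$-Lipschitz convex functions $\varphi$ on $X$ that have an $L$-Lipschitz gradient and a minimizer in $B(x_0,R)$. There are absolute constants $c_1,c_2>0$ such that:*

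(i) *a deterministic method with $n$ gradient evaluations finds, for every such $\varphi$, a point $x$ with $\|\nabla\varphi(x)\|\le c_2\mathcal E_n$;*

(ii) *for every method with $n$ evaluations of $\varphi$ and $\nabla\varphi$, there is such a $\varphi$ for which the output $x$ satisfies $\|\nabla\varphi(x)\|\ge c_1\mathcal E_n$ with probability at least $9/10$.*

*Proof.* Put $Q=LR/(Gn^{3/2})$. The numbers $\mathcal E_n$ and $\mathcal E_{n'}$ differ by at most an absolute factor when $n\le n'\le16n$. Also $\|\nabla\varphi(x_0)\|\le\min\{G,LR\}\le2\mathcal E_1$. We may therefore use $3n$ evaluations in (i), and assume $n\ge16$ in (ii).

(i) If $Q\le e$, then Lemma 2.4(ii) followed by Lemma 2.4(iii) gives a gradient norm of at most $6LR/n^2=6GQ/\sqrt n$, which suffices. If $\log Q\ge\sqrt n$, then $\mathcal E_n=G$ and any point will do.

In the remaining case put $M=\log Q\in(1,\sqrt n)$. By Lemma 2.4(i), we first find a point whose value exceeds $\min\varphi$ by at most $GR/\sqrt n$. From this point, run $n$ steps of Algorithm 3.1 with

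$$C=X,\qquad g=\nabla\varphi,\qquad w=1-e^{-M/n},\qquad\lambda_0=R\sqrt n/G.$$

Then $\lambda_n=n^2/L$. In the notation of the proof of Theorem 3.2, inequality (8) reads

$$\frac{\ell_n(x_n)}{\lambda_n}+\frac12\|a_n\|^2=V_n\le\frac{2G^2M^2}n.$$

By convexity and induction,

$$\varphi(x_n)-\varphi(u)\le(1-w)^n\frac{GR}{\sqrt n}+\ell_n(u)=\frac{\lambda_nG^2}n+\ell_n(u).$$

For $\tilde\varphi=\varphi-\langle a_n,\cdot\rangle$ we conclude that

$$\tilde\varphi(x_n)-\tilde\varphi(u)\le\frac{n^2}L\Big(\frac{3G^2M^2}n-\frac12\|a_n\|^2\Big),\quad\forall u\in X.$$

The choice $u=x_n$ gives $\|a_n\|^2\le6G^2M^2/n$. Lemma 2.4(iii), applied to $\tilde\varphi$ from $x_n$, yields a point $x$ with $\|\nabla\varphi(x)-a_n\|^2\le24G^2M^2/n$. Hence $\|\nabla\varphi(x)\|\le8GM/\sqrt n\le8\mathcal E_n$.

(ii) Let $m$ be an integer with $1\le m\le\sqrt n/4$, and put

$$G'=G\min\{1,Qe^{-8m}/500\}.$$

Then $G'/L\le\rho\le\delta$, where $\rho$ and $\delta$ are as in Theorem 3.5. Given a $G'$-Lipschitz convex function $\phi$ with a minimizer in $B(x_0,R)$, let $\varphi$ be its envelope from Lemma 2.5. It belongs to the present class. One query of radius $\rho$ to $\phi$ determines the value and the gradient of $\varphi$ at the same point.

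A method for $\varphi$ is thus a method for $\phi$, and Theorem 3.5 applies with $G'$ in place of $G$. The gradient of $\varphi$ at the output $x$ is a subgradient of $\phi$ at a point of $B(x,\delta)$. So for some $\phi$, with probability at least $9/10$,

$$\|\nabla\varphi(x)\|>\frac{G'm}{11\sqrt n}.$$

If $Q<500e^8$, take $m=1$ and use $Q\ge\log(1+Q)$. Otherwise take $m=\lfloor\min\{\frac18\log(Q/500),\frac14\sqrt n\}\rfloor$, for which $G'=G$. In both cases the bound is at least $c_1\mathcal E_n$. □

A point $x$ is *Goldstein $(\delta,\varepsilon)$-stationary* if the convex hull of the subgradients at points of $B(x,\delta)$ contains a vector of norm at most $\varepsilon$. The next corollary determines the complexity of the convex problem studied in [12] for small $\delta$.

**Corollary 3.8.** *Let $X$ be an infinite-dimensional Hilbert space. There is an absolute constant $c>0$ such that, for $0<\varepsilon\le cG$ and $0<\delta\le R(\varepsilon/G)^2$, the complexity of finding a Goldstein $(\delta,\varepsilon)$-stationary point in the class (b) has the order $(G/\varepsilon)^2\log^2(R/\delta)$.*

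*Proof.* Every $(\delta,\varepsilon)$-solution is Goldstein $(\delta,\varepsilon)$-stationary, which gives the upper bound.

Conversely, let $x$ be Goldstein $(\delta,\varepsilon)$-stationary. Each subgradient $g$ at a point of $B(x,\delta)$ satisfies $\varphi(x)-\varphi(u)\le2G\delta+\langle g,x-u\rangle$ for all $u$. Taking a convex combination, we get $\varphi(x)-\varphi(u)\le2G\delta+\varepsilon\|x-u\|$. By Lemma 2.3, $x$ is a $(\delta',2\varepsilon)$-solution with $\delta'=3G\delta/\varepsilon$. Since $R/\delta'\ge\frac13\sqrt{R/\delta}\ge\frac1{3c}$, Theorem 3.6 gives the lower bound when $c$ is small enough. □

The choice $f(x,y)=\langle x-Tx,y-x\rangle$ leads to a result on fixed points.

**Corollary 3.9.** *Let $X$ be an infinite-dimensional Hilbert space, and let $D>0$, $n\ge2$ and $L\ge n^2$. Consider the $L$-Lipschitz pseudocontractions $T:C\to C$ on closed convex sets of diameter at most $D$. The least residual $\|x-Tx\|$ that a method with $n$ evaluations of $T$ can guarantee, with probability at least $1/2$, has the order*

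$$D\min\Big\{1,\frac{\log L}{\sqrt n}\Big\}.$$

*The lower bound holds already when $C$ is a ball and $I-T$ is the gradient of a convex function.*

*Proof.* Assumptions (B1)–(B5) hold with $g=I-T$ and $G=R=D$, the last one by Lemma 2.2. Every point has residual at most $D$, so we may assume that $\varepsilon:=17D\log L/\sqrt n$ is less than $D$.

Put $\delta=\varepsilon/(2+2L)$. Then $\log(2D/\delta)\le2\log L$, so Theorem 3.2 yields a $(\delta,\varepsilon/2)$-solution $x$ in $n$ steps. The choice $y=Tz$ in (3) gives $\|z-Tz\|\le\varepsilon/2$. Hence $\|x-Tx\|\le\varepsilon/2+(1+L)\delta=\varepsilon$.

For the lower bound, let $\varphi$ belong to the class of Theorem 3.7 with $x_0=0$, $G=R=D/6$ and smoothness constant $L-1$. Put

$$C=B(0,3R),\qquad T=P_{B(0,2R)}-\nabla\varphi.$$

Then $T$ is an $L$-Lipschitz self-map of $C$, and $I-T$ is the gradient of the convex function $\varphi+\frac12\operatorname{dist}^2(\cdot,B(0,2R))$.

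Write $v=\nabla\varphi(x)$. If $\|x\|\le2R$, then $x-Tx=v$. Otherwise $x-Tx=v+tx$ with $t>0$. In that case, for a minimizer $x^*\in B(0,R)$,

$$\langle v,x\rangle\ge\langle v,x^*\rangle\ge-\tfrac12\|v\|\|x\|.$$

In both cases $\|x-Tx\|^2\ge\frac34\|v\|^2$. Since $(L-1)/n^{3/2}\ge\frac34L^{1/4}$, Theorem 3.7(ii) completes the proof. □

**Remark 3.10.** In a Hilbert space, the bifunctions $f(x,y)=\varphi(y)-\varphi(x)$ from Theorem 3.5 satisfy all the assumptions of [17], with $T=I$. Indeed, they are weakly continuous because $\varphi$ depends on finitely many functionals, and the Lipschitz-type condition holds with arbitrarily small constants because $f(x,y)+f(y,z)=f(x,z)$. The lower bound (4) therefore applies to every implementation of (2) by values and subgradients. Our upper bounds use monotonicity. We claim no matching upper bound for pseudomonotone bifunctions or for common solutions of two problems.
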